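# On the Transition from One Minimum to Many in Intrinsic-Metric Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** As noise grows, rotation averaging under the geodesic distance is seen to pass abruptly from one dominant minimum to many. Existing theory gives only sufficient conditions for the easy regime, in terms of local convexity and algebraic connectivity.

We determine when the minimum near the ground truth breaks apart. For well-connected graphs with $n$ cameras and isotropic noise of small mean angle, the number of $l_2$ minima near the truth is asymptotically $2^Z$. Here $Z$ is Poisson with mean close to $2\kappa n$, and $\kappa$ is the density of the noise at half-turns. The law does not depend on the graph. For Gaussian noise the threshold is $\sigma^2=\pi^2/(2\log n)$, and for uniform outliers it is an outlier fraction of order $1/n$. We then give a solver that returns an exact global minimizer beyond the transition. On dense graphs it needs polynomially many convex solves even with a small constant fraction of outliers, where the minima are exponentially numerous. Both results extend to smooth robust losses.

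## 1. Introduction

Structure-from-motion pipelines must recover the orientations of many cameras from noisy estimates of their pairwise relative rotations. These estimates label the edges of a graph. Rotation averaging looks for the elements of $\mathrm{SO}(3)$, one per vertex, that fit them best. The natural measure of misfit is the geodesic angle, but the resulting cost is non-convex and the usual solvers for it are local.

Wilson and Bindel [1] mapped the local minima of this cost experimentally. Clean instances had one dominant minimum. Noisier instances had many, some close together, and a few percent of outliers was enough to produce them. Their theory bounds the easy regime by comparing residuals with the algebraic connectivity of the graph. It leaves open where the transition occurs, how many minima it creates, and whether the best one can still be found.

This paper answers these questions for the minima in a fixed neighborhood of the ground truth, which contains the global optimum. There are two contributions.

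1. **An exact law for the number of minima (Theorem 2).** The count is governed by one explicit number $\Lambda$, which is close to $2\kappa n$ for the $l_2$ cost. The binary logarithm of the count is asymptotically Poisson with mean $\Lambda$ when $\Lambda$ is bounded, and is close to $\Lambda$ when $\Lambda$ is large. The law is the same for complete graphs and for random graphs of degree $n^{0.01}$. The new minima come from creases of the cost at half-turn residuals. Between the creases the cost stays strongly convex, so a Hessian test cannot detect this transition.

2. **An exact solver beyond the transition (Theorem 3).** Given a guess that passes a simple residual test, the solver returns a global minimizer for arbitrary data. On dense graphs with noisy inliers and a small constant fraction of random outliers, it needs $O(n^3)$ convex solves with high probability.

## 2. Related Work

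**Extrinsic Guarantees.** For chordal costs, duality certifies global optimality when residuals are small [5, 6], and low-rank relaxations have no spurious minima under spectral conditions [7, 8]. These costs are smooth at half-turns, so the mechanism studied here is absent. Several robust methods recover the ground truth from outliers when the inliers are exact [9, 10, 11]. Our inliers are noisy, and our subject is the minimizers of the cost itself.

**Intrinsic Costs.** Hartley et al. [3] and Chatterjee and Govindu [4] give widely used local solvers, and [3] discusses how quaternion signs give rise to local minima. In the plane, Carlone and Censi [16] recast the problem in terms of integer winding numbers and screen these statistically. Kong et al. [15] find the spurious minima of a three-pose problem. The closest works are [1] and its predecessor [2], which give sufficient conditions for local convexity modulo gauge. Our convexity estimate in Section 4.2 follows their comparison of the Hessian with the graph Laplacian. We know of no earlier limit law for the number of minima near the truth on growing graphs.

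**The Cut Locus.** For a single mean on the circle, Hotz and Huckemann [12] show that the density at the antipode controls uniqueness and fluctuations, and they list all candidate sample minima. A local mean has no mass on its cut locus [13]. Cut-locus corrections to the central limit theorem on $\mathrm{SO}(3)$ are computed in [14]. Mixon, Needham and Willey [17] treat a Fréchet function as a minimum of convex branches and certify its minimizer by relaxation. These works have one unknown point, while we have $n$ coupled ones.

**Borrowed Techniques.** Our rule for fixing signs is a form of dead-end elimination [18]. Its analysis adapts deferred decisions for threshold processes [19] and the leave-one-out method [20]. Section 6 uses a winner-gap argument in the manner of Beier and Vöcking [21].

**Outline.** Section 3 sets up the model. Section 4 identifies local minima with sign patterns, Section 5 counts them, and Section 6 finds the best one.

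## 3. Preliminaries

### 3.1 Problem Definition

Write $\angle R\in[0,\pi]$ for the angle of a rotation, and $\exp x$ for the rotation with angle-axis vector $x\in\mathbb R^3$. The geodesic distance $\angle(R^\top S)$ is bi-invariant. Under Haar measure, $\angle R$ has density $(1-\cos\theta)/\pi$.

Given a graph $G=(V,E)$ on $n$ vertices and measurements $\tilde R_{ij}=\tilde R_{ji}^\top$, the cost is
$$\phi(\mathcal R)=\sum_{ij\in E} f\big(\angle(R_i^\top\tilde R_{ij}R_j)\big).$$
The loss $f$ is any smooth even function with $f(0)=0$, $f''(0)=1$, and $f'>0$ on $(0,\infty)$. The $l_2$ cost is $f(\theta)=\theta^2/2$. The pseudo-Huber, Cauchy and Geman–McClure losses also qualify. The cost is invariant under the gauge action $R_i\mapsto R_iS$, and minima are counted modulo gauge.

### 3.2 Graphs and Noise

Let $A$ be the adjacency matrix, $L$ the Laplacian, $d_i$ the degrees, and $\Delta$ the largest degree.

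**Definition 1.** $G$ is *$(K,k)$-well-connected* if $d_i\ge\Delta/K$ for all $i$, $\lambda_2(L)\ge\Delta/K$, and every entry of $(A/\Delta)^k$ is at most $K/n$.

The last condition forces $\Delta\ge(n/K)^{1/k}$. Any graph whose minimum degree and algebraic connectivity are at least $n/K$ qualifies with $k=1$. Erdős–Rényi graphs of mean degree at least $n^c$ qualify with high probability for $k=\lceil3/c\rceil$, since the nontrivial eigenvalues of their random walk are $O(n^{-c/3})$ [23].

In the random model, $\tilde R_{ij}=R_i^*N_{ij}R_j^{*\top}$. The $N_{ij}$ are independent, with a common conjugation-invariant law that may depend on $n$. We assume:

- **(N1)** $\mathbb E\,\angle N\le\epsilon$.
- **(N2)** On $\{\angle N>1\}$, the law has a density $p\le\epsilon$ with respect to Haar probability measure.

Put $\eta=\Delta^{-1/4}$. Call $\{\angle N>\pi-\eta\}$ the *shell*, and let $\kappa$ be the supremum of $p$ there. For exact constants we also assume:

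- **(N3)** $p\ge(1-o(1))\kappa$ throughout the shell.

With $\theta=\angle N$, define
$$h=\tfrac13\,\mathbb E\big[f''(\theta)+f'(\theta)\cot(\theta/2)\big]=1+O(\epsilon),\qquad \Lambda=\frac{2f'(\pi)}{\pi h}\,\kappa n. \tag{1}$$

### 3.3 Local Minima Near the Truth

For a solution $\bar{\mathcal R}$, let $\Omega(\bar{\mathcal R})$ be the set of solutions that can be gauged so that $\angle(\bar R_i^\top R_i)<\rho$ for every $i$. We write $\Omega=\Omega(\mathcal R^*)$ and let $\mathcal M$ be the number of local minima of $\phi$ in $\Omega$.

Constants $C,C_0,C_1,\dots$ depend only on $f,K,k$, and $C$ may change from line to line. We choose $\rho\le1/100$, then $\beta_0$, then $\epsilon$, each small in terms of the constants before it. All $o(1)$ terms are deterministic and refer to $n\to\infty$. For $x\in(\mathbb R^3)^n$ we write $\|x\|_\infty=\max_i|x_i|$.

### 3.4 Two Simple Observations

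**Centering.** Suppose $\angle X_i\le r<\rho$ for all $i$, and let $S$ minimize $\sum_i\angle(X_iS)^2$. Some term is at most $r^2$, so $\angle S\le2r$. Hence $X_iS=\exp x_i$ with $|x_i|\le3r$, and first-order optimality gives $\sum_ix_i=0$. We call $x$ a *centered* representative.

**From Averages to Maxima.** Suppose $y\in\mathbb R^n$ is nonnegative, has mean at most $b$, and satisfies $y\le C(A/\Delta)y+b$ entrywise. Iterating $k$ times and using Definition 1 gives
$$\max_i y_i\le Cb. \tag{2}$$

## 4. Minima as Sign Patterns

This section is deterministic. For a solution $\bar{\mathcal R}$, put $N_{ij}=\bar R_i^\top\tilde R_{ij}\bar R_j$ and $\theta_e=\angle N_e$.

**Definition 2.** $\bar{\mathcal R}$ is a *$\beta$-anchor* if $\sum_{e\ni i}\theta_e\le\beta\Delta$ at every vertex $i$.

Fix a well-connected graph and a $\beta$-anchor with $\beta\le\beta_0$, and write $R_i=\bar R_iX_i$.

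**The Optimum Is Near the Anchor.** Let $X$ be a global minimizer, with residual angles $r_e$. On $[0,\pi]$, $f(\theta)$ is comparable to $\theta^2$. Comparison with the anchor therefore gives $\sum_e r_e^2\le C\sum_e\theta_e^2\le C\beta n\Delta$.

We have $\angle(X_i^\top X_j)\le r_{ij}+\theta_{ij}$. The bound on $\lambda_2$ then shows that $\|X_i-X_j\|_F^2$ averages at most $C\beta$ over all pairs $i,j$. Gauge so that $X_j=I$ for a suitable $j$. Then $y_i=(\angle X_i)^2$ has mean at most $C\beta$.

Replacing one $X_i$ by $I$ cannot lower the cost, so $\sum_{j\sim i}r_{ij}^2\le C\sum_{j\sim i}(\theta_{ij}^2+y_j)$. Also $y_i\le3(r_{ij}^2+\theta_{ij}^2+y_j)$. Together these give $y\le C(A/\Delta)y+C\beta$. By (2), every global minimizer lies in $\Omega(\bar{\mathcal R})$.

### 4.1 Splitting the Cost into Branches

Write $X_i=\exp x_i$, with $x$ in the convex set $\mathcal B=\{\|x\|_\infty\le3\rho\}$. Let $q(x_i)$ and $q_e$ be unit quaternions for $X_i$ and $N_e$ with nonnegative real parts. The *margin* of $e=ij$ is
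$$m_e(x)=2\arcsin\operatorname{Re}\big(\overline{q(x_i)}\,q_e\,q(x_j)\big).$$
The residual angle is $\pi-|m_e(x)|$, so the margin is a signed distance from a half-turn. It is gauge invariant within $\mathcal B$ and 1-Lipschitz in each of $x_i$ and $x_j$, and $m_e(0)=\pi-\theta_e$. Near $m_e=0$ it is smooth, with unit Riemannian gradient in each endpoint.

The cost of $e$ is the smaller of two *branches*,
$$f_e^\pm(x)=f\big(\pi\mp m_e(x)\big).$$
Since $f$ is even, $f_e^+$ is smooth in $(x,q_e)$ throughout $\mathcal B$. So is $f_e^-$ when $\theta_e\ge1$. By compactness, their derivatives up to third order are bounded by $C$.

A *weight vector* $w$ assigns numbers $w_e^\pm\ge0$ with $w_e^++w_e^-\le1$, subject to $w_e=(1,0)$ whenever $\theta_e\le1$. Define
$$\Phi_w(x)=\sum_e\big(w_e^+f_e^+(x)+w_e^-f_e^-(x)\big)+\frac{\Delta}{2n}\Big|\sum_ix_i\Big|^2.$$
The last term is a penalty that fixes the gauge.

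### 4.2 Every Choice of Branches Is Convex

**The Hessian.** On $\mathcal B$, the Hessian of the term for $e=ij$ is within $C(\theta_e+\rho)$ of the Hessian of $\frac12|x_i-x_j|^2$. So the Hessian $H$ of $\Phi_w$ is within $C(\beta+\rho)\Delta$ of $(L+\frac\Delta n\mathbf 1\mathbf 1^\top)\otimes I_3$ in operator norm. Therefore
$$\tfrac{\Delta}{2K}I\preceq H\preceq C\Delta I. \tag{3}$$

**Its Inverse.** Put $Q=A/\Delta+\mathbf 1\mathbf 1^\top/n$ and $\Gamma=I+Q+\dots+Q^{2k}$. The rows of $\Gamma$ sum to at most $C$. The entries of $\Gamma-I$ are at most $C/\Delta$, and those of $Q^k$ are at most $C/n$.

Let $D$ be the $3\times3$ block diagonal of $H$, and let $P=I-D^{-1}H$. Then $\|P_{ij}\|\le CQ_{ij}$. The matrix $PH^{-1}=H^{-1}-D^{-1}$ is symmetric, so
$$H^{-1}=\sum_{t<2k}P^tD^{-1}+P^kH^{-1}(P^k)^\top.$$
Each block row of $P^k$ has norm at most $C/\sqrt n$. Hence the blocks of the last term have norm at most $C/(n\Delta)$, and
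$$\big\|(H^{-1}-D^{-1})_{ij}\big\|\le\tfrac C\Delta(\Gamma-I)_{ij}. \tag{4}$$
The same argument applies to the average of $H$ along a segment. Thus for $x,y\in\mathcal B$,
$$|x_i-y_i|\le\tfrac C\Delta\sum_j\Gamma_{ij}\,|\nabla_j\Phi_w(x)-\nabla_j\Phi_w(y)|. \tag{5}$$

**The Minimizer.** We have $\|\nabla\Phi_w(0)\|_\infty\le C\beta\Delta$. Consider the $t\in[0,1]$ for which $\nabla\Phi_w(x)=(1-t)\nabla\Phi_w(0)$ has a solution in $\mathcal B$. This set is closed and contains $0$. By (5) every solution is interior, so the set is also open, by the inverse function theorem. Hence $\Phi_w$ has a unique stationary point $x(w)$. It is the minimizer on $\mathcal B$, and
$$\|x(w)\|_\infty\le\tfrac C\Delta\|\nabla\Phi_w(0)\|_\infty\le C\beta<\rho. \tag{6}$$

This point is centered. To see this, move along the gauge orbit in the direction $v=\sum_ix_i$. The branches stay constant and each $x_i$ has velocity $v+O(\rho|v|)$. So the penalty has positive derivative unless $v=0$.

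**Influence.** Suppose $w$ and $w'$ agree outside an edge set $T$. Their gradients differ by at most $C\deg_T(j)$ at vertex $j$, so (5) gives
$$|x_i(w)-x_i(w')|\le\tfrac C\Delta\sum_j\Gamma_{ij}\deg_T(j). \tag{7}$$
Define $J_{eg}=\frac{C_0}{\Delta}\sum_{i\in e,\,j\in g}\Gamma_{ij}$, with $C_0\ge2Kf'(\pi)$ sufficiently large. Then for every edge $e$,
$$|m_e(x(w))-m_e(x(w'))|\le\sum_{g\in T}J_{eg}. \tag{8}$$
The matrix $J$ is symmetric and satisfies
$$J_{eg}\le C/\Delta,\qquad \sum_gJ_{eg}\le C,\qquad J_{eg}\le C/\Delta^2\ \text{ if }e\cap g=\emptyset. \tag{9}$$

### 4.3 Peeling

A *state* $s$ is a weight vector whose entries are $(1,0)$, $(0,1)$ or $(0,0)$, written $s_e=+,-,0$. Edges with $s_e=0$ are *open* and form the set $U(s)$. A state with no open edges is *complete*. Put
$$m_e(s)=m_e(x(s)),\qquad a_e(s)=\sum_{g\in U(s)}J_{eg},\qquad \Psi(s)=\Phi_s(x(s)).$$
Note that $a_e(s)\le C\max_j\deg_{U(s)}(j)/\Delta$.

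We say that $s'$ *refines* $s$ if the two agree outside $U(s)$. In that case (8) reads
$$|m_e(s')-m_e(s)|\le a_e(s)-a_e(s'). \tag{10}$$

**Definition 3.** A state is *sound* if $s_em_e(s)>a_e(s)$ for every edge that is not open. It is *stable* if, in addition, $|m_e(s)|\le a_e(s)$ for every open edge.

**The Core.** To *peel* is to take an open edge with $|m_e(s)|>a_e(s)$ and give it the sign $\sigma$ of $m_e(s)$. By (10), peeling preserves soundness. If a stable state $s'$ refines $s$, then (10) also gives $\sigma m_e(s')>a_e(s')$. So $s'_e=\sigma$, and $s'$ refines the peeled state too.

Let $s^{\rm init}$ be open where $\theta_e>2$ and $+$ elsewhere. In every state, $\|x(s)\|_\infty$ and $a_e(s)$ are at most $C\beta$. Hence $m_e(s)>a_e(s)$ whenever $\theta_e\le2$. It follows that $s^{\rm init}$ is sound and that every stable state refines it.

Peeling from $s^{\rm init}$ for as long as possible therefore ends at a stable state that all stable states refine. There can be only one such state, so the order of peeling is irrelevant. We call it the *core* $s^\circ$ and write $U=U(s^\circ)$.

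**Minima Are Complete Stable States.** Let $x$ be a centered representative of a local minimum in $\Omega(\bar{\mathcal R})$. Take any complete $s$ with $s_em_e(x)\ge0$ for all $e$. The sum of the chosen branches is at least $\phi$, with equality at $x$. So it is stationary at $x$, and $x=x(s)$. If some $m_e(x)$ were zero, this would hold for both signs of $e$. Subtracting would give $f'(\pi)\nabla m_e=0$, which is impossible. Hence $s$ is stable.

Conversely, let $s$ be complete and stable. Near $x(s)$, $\phi$ equals the sum of the chosen branches. Any nearby point has a centered representative in $\mathcal B$, where this sum equals $\Phi_s$. So $x(s)$ is a local minimum. Margins are gauge invariant, so different states give different minima. We have proved the following.

**Theorem 1.** *Let $G$ be $(K,k)$-well-connected and let $\bar{\mathcal R}$ be a $\beta_0$-anchor. Then $\Omega(\bar{\mathcal R})$ contains every global minimizer. The map $s\mapsto x(s)$ is a bijection from complete stable states to local minima in $\Omega(\bar{\mathcal R})$, and all these states refine the core.*

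## 5. Counting the Minima

We now take the random model, with the ground truth as anchor.

### 5.1 Only the Shell Matters

Put $\delta=\Delta^{-1/3}=o(\eta)$, and let $\sum'$ omit the edges whose noise lies in the shell. Let $\mathcal G$ be the event that, at every vertex $i$,
$$\sum\nolimits'_{e\ni i}\theta_e\le(\epsilon+\delta)\Delta,\qquad \#\{e\ni i:\theta_e>\pi-r\}\le(\epsilon r+\delta)\Delta\quad\text{for all } r\in[\eta,2],$$
$$\Big|\sum\nolimits'_{e\ni i}\nabla_if_e^+(0)\Big|\le\delta\Delta,\qquad \Big\|\sum\nolimits'_{e\ni i}\nabla_i^2f_e^+(0)-hd_iI_3\Big\|\le\sqrt\eta\,\Delta.$$

For a rotation with angle $\theta$ and axis $u$, the gradient above is $\pm f'(\theta)u$. The Hessian is $f''(\theta)uu^\top+\frac12f'(\theta)\cot(\theta/2)(I-uu^\top)$, because $\mathrm{SO}(3)$ has curvature $1/4$. The axis is uniform, so the summands have means $0$ and $(h+O(\eta))I_3$.

By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, $\mathcal G$ fails with probability at most $Cn\exp(-\Delta^{1/3}/C)=o(1)$. This remains true with the tolerances $\delta$ and $\sqrt\eta$ halved. On $\mathcal G$, the truth is a $2\epsilon$-anchor for large $n$. Moving a measurement within the shell does not affect $\mathcal G$.

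Work on $\mathcal G$. Let $r\in[\eta,2]$, and suppose $w_e=(1,0)$ whenever $\theta_e\le\pi-r$. Then (6) gives $\|x(w)\|_\infty\le C(\epsilon r+\delta)\le r/8$. If $w$ is a state, then likewise $a_e\le r/8$. So $m_e>a_e$ on every edge with $\theta_e\le\pi-r/2$.

Starting at $r=2$ and halving repeatedly, we find that every stable state is $+$ outside the shell. Let $s^{\rm sh}$ be open on the shell and $+$ elsewhere. It is sound, and peeling from it also reaches the core. For weights and states that are $+$ outside the shell,
$$\|x(w)\|_\infty\le\eta/8,\qquad a_e(s)\le\eta/8. \tag{11}$$

### 5.2 Deferring the Open Edges

An open edge has no effect on $x(s)$. This lets us treat its measurement as fresh randomness.

For $S\subseteq E$, replace $N_e$ by a fixed half-turn for each $e\in S$. Let $\mathcal G^S$ be the event that the modified data satisfy $\mathcal G$. On this event, peel from $s^{\rm sh}$, but never peel an edge of $S$. Call the result $s^S$ and its open set $U^S$. By the argument of Section 4.3, the order of peeling is again irrelevant.

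The objects $\mathcal G^S$, $s^S$ and $x(s^S)$ depend only on the measurements outside $S$. For $e\in S$, we write $m_e(s^S)$ for the margin of the *actual* measurement at $x(s^S)$.

**A Coupling Identity.** Let $S$ and $T$ be disjoint, with union $W$. Then
$$\mathcal G^S\cap\{T\subseteq U^S\}=\mathcal G^W\cap\{|m_e(s^W)|\le a_e(s^W)\text{ for all }e\in T\}, \tag{12}$$
and $s^S=s^W$ on this event.

Indeed, on either side all edges of $T$ lie in the shell; on the right this follows from (11). So $\mathcal G^S$ and $\mathcal G^W$ agree there. On the left, the run for $S$ never peels an edge of $T$, so it is a finished run for $W$. On the right, the run for $W$ is a legal run for $S$, and no edge of $T$ can be peeled at its end.

**The Law of the Margins.** Condition on the data outside $W$, assume $\mathcal G^W$, and put $X_i=\exp x_i(s^W)$. For $e=ij\in W$, the variables $|m_e(s^W)|=\pi-\angle(X_i^\top N_eX_j)$ are independent. By (11), values in $[0,\eta/2]$ come only from $N_e$ in the shell. By invariance of Haar measure,
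$$\text{each }|m_e(s^W)|\text{ has density at most }2\kappa/\pi\text{ on }[0,\eta/2]. \tag{13}$$
Under (N3), this density is $(1-o(1))2\kappa/\pi$ throughout that interval.

**The Core Is Sparse.** We claim that, for disjoint $S$ and $T$,
$$\mathbb P(\mathcal G^S,\ T\subseteq U^S)\le\big(C_1\kappa\,|S\cup T|/\Delta\big)^{|T|}. \tag{14}$$
We use downward induction on $u=|W|$. Apply (12) and (13), and expand $\prod_{e\in T}a_e(s^W)$. The probability is at most
$$\sum_{\chi:T\to E}\ \prod_{e\in T}\kappa J_{e\chi(e)}\cdot\mathbb P\big(\mathcal G^W,\ \chi(T)\setminus W\subseteq U^W\big).$$

Order $T$, and call $e$ *fresh* if $\chi(e)$ is neither in $W$ nor the image of an earlier edge. With $t$ fresh edges, the last probability is at most $(2C_1\kappa u/\Delta)^t$. This is trivial for $t=0$. Otherwise it is the induction hypothesis, since $u<u+t\le2u$.

By (9), summing over the image of a fresh edge gives a factor of at most $C\kappa$. Any other edge has at most $2u$ possible images, which gives at most $2uC\kappa/\Delta$. The total is at most
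$$\big(2C\kappa\cdot C_1\kappa u/\Delta+2C\kappa u/\Delta\big)^{|T|}.$$
This proves (14) with $C_1=4C$, since $\kappa\le\epsilon\le1/(4C)$.

Taking $S=\emptyset$ has two consequences. First, $\mathbb P(\mathcal G,\,U\ne\emptyset)\le C\kappa n$, and $U=\emptyset$ implies $\mathcal M=1$. Second,
$$\mathbb P(\mathcal G,\ \deg_U(i)\ge t)\le\binom\Delta t(C_1\kappa t/\Delta)^t\le(3C_1\kappa)^t.$$
So with probability $1-o(1)$, all degrees in $U$ are at most $\log n$. By (7), all minima in $\Omega$ are then within $C(\log n)/\Delta$ of one another at every camera.

### 5.3 Edges That Support Both Signs

**Self-Reinforcement.** Giving an edge a sign pulls its two cameras in the direction that confirms that sign. To measure this effect, work on $\mathcal G$. Take an open edge $e=ij$ in a state refining $s^{\rm sh}$, and raise $w_e^\pm$ from $0$ to $1$. Differentiating $\nabla\Phi_w=0$ gives
$$\dot m_e=\pm f'(\pi\mp m_e)\,\nabla m_e^\top H^{-1}\nabla m_e.$$

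Along this path, (11) gives $m_e=O(\eta)$, and both endpoint gradients of $m_e$ have length $1+O(\eta)$. By (11) and the definition of $\mathcal G$, we have $D_{ii}=hd_iI_3+o(\Delta)$. By (4), the blocks of $H^{-1}-D^{-1}$ are $O(\Delta^{-2})$. So the margin moves by $\pm\tau_e$, up to a relative error of at most some $\xi=o(1)$, where
$$\tau_e=\frac{f'(\pi)}h\Big(\frac1{d_i}+\frac1{d_j}\Big)\le J_{ee}.$$

For $e\in U$, put $\mu_e=m_e(s^\circ)$ and $b_e=a_e(s^\circ)-J_{ee}$. Sign $e$ first, and apply (8) to the other open edges. Every complete refinement $s$ of the core then satisfies
$$|m_e(s)-\mu_e-s_e\tau_e|\le b_e+\xi\tau_e. \tag{15}$$

**Three Kinds of Open Edge.** We sort the edges of $U$ as follows.

- An edge is *ambiguous* if $\big||\mu_e|-\tau_e\big|\le b_e+\xi\tau_e$.
- Otherwise, it is *free* if $|\mu_e|<\tau_e$. By (15), $s_em_e(s)>0$ in every complete refinement.
- Otherwise it is *forced*. By (15), $m_e(s)$ always has the sign of $\mu_e$.

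Let $B$ count the ambiguous edges, and let $Z=\#\{e\in U:|\mu_e|<\tau_e\}$. Set both to zero outside $\mathcal G$. On $\mathcal G$,
$$Z-B\le\log_2\mathcal M\le Z+B. \tag{16}$$

The upper bound holds because stability determines the signs of the forced edges. For the lower bound, sign the free edges arbitrarily and choose the other signs on $U$ to minimize $\Psi$. Suppose one of these other edges had $s_em_e(s)\le0$. Flipping it would either lower the objective at $x(s)$, or leave it equal but no longer stationary. In both cases $\Psi$ would decrease. Edges outside $U$ satisfy $s_em_e(s)>0$ by (10). So each signing of the free edges extends to a stable state.

**Ambiguous Edges Are Rare.** Apply (12) with $S=\emptyset$ and $T=\{e\}$, followed by (13) and (14). The probability that $e$ is counted in $B$ is at most
$$2\kappa\Big(\xi\tau_e+\sum_{g\ne e}J_{eg}\,\mathbb P\big(\mathcal G^{\{e\}},\,g\in U^{\{e\}}\big)\Big)\le\frac{C\kappa(\xi+\kappa)}\Delta.$$
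Summing over the edges gives
$$\mathbb EB\le C\Lambda(\kappa+o(1)). \tag{17}$$

**The Graph Drops Out.** Assume (N3) and fix $r$. Let $T$ be a set of $r$ edges. Since $\tau_e\le J_{ee}$, identity (12) shows that all of $T$ is counted in $Z$ exactly when $\mathcal G^T$ holds and $|m_e(s^T)|<\tau_e$ for each $e\in T$.

The slack in the tolerances of $\mathcal G$ absorbs $r$ altered edges, so $\mathbb P(\mathcal G^T)=1-o(1)$ uniformly in $T$. By (13), the event has probability $(1+o(1))\prod_{e\in T}2\kappa\tau_e/\pi$. On every graph without isolated vertices,
$$\sum_{ij\in E}\Big(\frac1{d_i}+\frac1{d_j}\Big)=n,$$
so $\sum_e2\kappa\tau_e/\pi=\Lambda$. The $\tau_e$ are comparable to one another and $|E|\to\infty$. Therefore
$$\mathbb E\,Z(Z-1)\cdots(Z-r+1)=(1+o(1))\Lambda^r.$$

If $\Lambda$ converges, the method of moments makes $Z$ asymptotically Poisson, and (17) gives $B=0$ with high probability. If $\Lambda\to\infty$, Chebyshev's inequality gives $Z/\Lambda\to1$ in probability, and Markov's inequality controls $B$. Together with (16) and Section 5.2, this proves our main result.

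**Theorem 2.** *Fix $f,K,k$. There are $\rho,\epsilon,C>0$ for which the following holds. Take any sequence of $(K,k)$-well-connected graphs with $n\to\infty$, and noise satisfying (N1) and (N2). Let $\mathcal M$ count the local minima in $\Omega$, and let $\Lambda$ be as in (1).*

*(a) With probability $1-o(1)$, $\Omega$ contains every global minimizer, and any two local minima in $\Omega$ agree, after gauging, to within $C(\log n)/\Delta$ at every camera. Moreover, $\mathbb P(\mathcal M\ne1)\le C\Lambda+o(1)$.*

*(b) If (N3) holds and $\Lambda\to\Lambda_0<\infty$, then $\log_2\mathcal M$ converges in distribution to a Poisson variable of mean $\Lambda_0$.*

*(c) If (N3) holds and $\Lambda\to\infty$, then for each fixed $\zeta>0$,*
$$\mathbb P\big(|\log_2\mathcal M-\Lambda|>\zeta\Lambda\big)\le C\kappa/\zeta+o(1).$$

### 5.4 Two Noise Models

Take the $l_2$ cost, for which $\Lambda=2\kappa n/h$ and $h\le1$.

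**Gaussian Noise.** Let $N=\exp v$ with $v\sim\mathcal N(0,\sigma^2I_3)$, and let $\sigma^2=\alpha\pi^2/(2\log n)$ for a fixed $\alpha>0$. Up to negligible terms, a shell angle $\theta$ arises from $|v|=\theta$ and from $|v|=2\pi-\theta$. Since $\eta/\sigma^2\to0$, (N3) holds, and
$$\Lambda=(1+o(1))\,2\sqrt2\,\pi^{5/2}\,n\,\sigma^{-3}\exp\Big(-\frac{\pi^2}{2\sigma^2}\Big).$$
With high probability, the minimum in $\Omega$ is unique if $\alpha<1$, and $\log_2\mathcal M=n^{1-1/\alpha+o(1)}$ if $\alpha>1$.

**Outliers.** Let each measurement be Haar-uniform with probability $\omega$. Otherwise, let it follow a fixed isotropic law with angle at most $1$ and small mean angle. Then $\kappa=\omega$. For $\omega=t/n$, the probability of a unique minimum in $\Omega$ tends to $\exp(-2t/h)$, with $h$ computed from the inlier law. For a small fixed $\omega$, there are at least $2^{\omega n}$ minima with probability at least $1-C\omega-o(1)$.

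## 6. An Exact Solver

### 6.1 The Procedure

Every complete state satisfies $\phi(x(s))\le\Psi(s)$, with equality if it is stable. By Theorem 1, it therefore suffices to minimize $\Psi$ over the complete refinements of the core.

Call the connected components of $U$ *clusters*. They interact only weakly. Moving $w_e$ linearly from $(1,0)$ to $(0,1)$ and applying the envelope theorem shows that flipping $e$ from $+$ to $-$ changes $\Psi$ by
$$\int_0^1\big[f(\pi+m_e(x(w_t)))-f(\pi-m_e(x(w_t)))\big]\,dt.$$
By (8) and (9), altering $\ell$ edges that share no vertex with $e$ changes this quantity by at most $C_2\ell/\Delta^2$. This suggests the following procedure, which takes an anchor as input.

1. Peel from $s^{\rm init}$ to the core.
2. For each open cluster $F$ of the current state $s$, compute $\Psi$ for all $2^{|F|}$ signings of $F$, leaving the other open edges open. Call $F$ *settled* if its best signing beats every other by more than $C_2|F|\,|U(s)|/\Delta^2$. Give the first settled cluster, in a fixed order, its best signing. Repeat until no open cluster is settled.
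3. Try all signings of the remaining open edges, and return $x(s)$ for the best.

Two signings of $F$ differ by at most $|F|$ flips. So the best signing of a settled cluster stays best however the other open edges are completed. The procedure thus always returns a global minimizer.

### 6.2 Its Running Time

Assume the random model with $k=1$, so that $\Delta\ge n/K$. All events below are intersected with $\mathcal G$.

**Finding an Anchor.** We use the spectral method [22]. Form the matrix with diagonal blocks $d_iI_3$ and edge blocks $-\tilde R_{ij}$. Let $Y$ hold its three lowest eigenvectors, scaled so that $Y^\top Y=nI_3$.

After conjugation by the truth, this matrix is within $2\epsilon\Delta$ of $L\otimes I_3$. The Davis–Kahan theorem gives an orthogonal $O$ for which $y_i=\|Y_i-R_i^*O\|$ has mean at most $C\epsilon$. The three eigenvalues are at most $2\epsilon\Delta$, so the eigenvector equation gives
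$$d_iy_i\le(Ay)_i+2\epsilon\Delta(2+y_i).$$
By (2), $\max_iy_i\le C\epsilon$. Negate $Y$ if its blocks have negative determinant, and round each block to $\mathrm{SO}(3)$. The result is a $C\epsilon$-anchor that is within $C\epsilon$ of the truth up to gauge.

The two anchors define the same branches, up to exchanging the labels $\pm$ on edges near half-turns. A stable state for either anchor is $+$ wherever its angle is at most $2$. So that state and its refinements are also states for the other anchor. Their solutions agree up to gauge, because centering one solution gives a stationary point of the other convex problem. Hence the core and Steps 2 and 3 are the same for both anchors, and we may analyze them from the truth.

**The Core Has at Most $n$ Open Edges.** For a set $T$ of $\ell$ edges, put $a_e^T=\sum_{g\in T}J_{eg}$. By (12) and (13), $\mathbb P(U=T)\le\prod_{e\in T}\kappa a_e^T$.

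The numbers $a_e^T$ depend only on the degree sequence of $T$, and they sum over $E$ to at most $C\ell$. There are at most $2^{2\ell+n}$ degree sequences, so
$$\mathbb P(|U|=\ell)\le2^{2\ell+n}\,\frac{(C\kappa\ell)^\ell}{\ell!}.$$
For $\ell>n$ this is at most $(24C\kappa)^\ell$, which sums to $o(1)$. From now on we also intersect all events with $\{|U|\le n\}$.

**Clusters Are Small.** If $F$ is a cluster and $e=ij\in F$, then (9) gives
$$a_e(s^\circ)\le c_e^F:=C_3\big(\deg_F(i)+\deg_F(j)\big)/n.$$
By (12) and (13), a given $F$ is a cluster with probability at most $\prod_{e\in F}\kappa c_e^F$.

A connected $F$ with $t$ edges has $v\le t+1$ vertices. There are at most $4^t$ choices for $v$ together with the degree sequence, and at most $(3n/v)^v$ choices for the vertex set. Given these, the $c_e^F$ sum over all pairs of those vertices to at most $2C_3tv/n$. Using $t!\ge(t/3)^t$, we obtain
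$$\sum_{F\text{ connected},\,|F|=t}\ \prod_{e\in F}\kappa c_e^F\le4^t\max_v\Big(\frac{3n}v\Big)^v\Big(\frac{6C_3\kappa v}n\Big)^t\le n(C\kappa)^t. \tag{18}$$
So with probability $1-o(1)$, every cluster has at most $\log_2n$ edges.

**Few Edges Reach Step 3.** Fix a set $T$ of $\ell\ge1$ edges. Starting from $s^T$, run Step 2 only on the clusters containing no edge of $T$, and call the result $\hat s$. It depends only on the data outside $T$. If the actual run leaves exactly $T$ open, then by (12) it coincides with this run. So condition on the data outside $T$, and assume $\mathcal G^T$ and $U(\hat s)=T$.

For a component $F$ of $T$ and $e\in F$, consider the states obtained from $\hat s$ by signing $F$. Let $\gamma_e$ be the least $\Psi$ among them with $s_e=-$, minus the least with $s_e=+$. If exactly $T$ is left open, then each component $F$ meets two conditions:

- Every $g\in F$ lies in the shell and has $|m_g(s^T)|\le c_g^F$.
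- Some $e\in F$ has $|\gamma_e|\le C_2|F|\ell/\Delta^2$. To see this, take an edge on which the two best signings differ.

These conditions involve only the measurements on $F$, so they are independent across components.

Now fix the axis of $N_e$ and the other measurements on $F$, and vary $\theta_e$ within the shell. By (11), $\partial m_e/\partial\theta_e=-1+o(1)$ at each relevant minimizer. By the envelope theorem, $\partial\Psi/\partial\theta_e=(1+o(1))s_ef'(\pi)$. So $\gamma_e$ decreases at rate at least $f'(\pi)$. The angle is independent of the axis and has density at most $\kappa$ on the shell. Hence $F$ meets both conditions with probability at most
$$\sum_{e\in F}\frac{C\kappa|F|\ell}{n^2}\prod_{g\in F\setminus\{e\}}\kappa c_g^F\le\frac{C|F|^2\ell}n\prod_{g\in F}\kappa c_g^F.$$

By (18), this sums over connected $F$ with $t$ edges to at most $\ell(C_4\kappa)^t$. The factor $n$ has cancelled. Summing over unordered families of components of total size $\ell$, with $z=1/(2C_4\kappa)$, gives
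$$\mathbb P(\ell\text{ edges reach Step 3})\le z^{-\ell}\exp\Big(\ell\sum_{t\ge1}(C_4\kappa z)^t\Big)\le(6C_4\kappa)^\ell.$$
So with probability $1-o(1)$, at most $\log_2n$ edges remain.

Step 1 uses at most $n^2$ solves. Step 2 makes at most $n+1$ passes over at most $n$ clusters, each with at most $n$ signings. Step 3 uses at most $n$ solves. This proves our second result.

**Theorem 3.** *On a $(K,k)$-well-connected graph, with arbitrary measurements and any $\beta_0$-anchor, the procedure returns a global minimizer of $\phi$. If $k=1$ and the noise satisfies (N1) and (N2), then with probability $1-o(1)$ the spectral method supplies such an anchor, and the procedure stops after $O(n^3)$ minimizations of functions $\Phi_s$ over $\mathcal B$.*

We treat the eigenvector computation and these minimizations as exact. By (3), each minimization has bounded condition number, so projected gradient descent solves it at a linear rate independent of $n$.

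## 7. Application and Conclusion

On well-connected graphs, the minimum near the ground truth splits when an edge is close enough to a half-turn to hold itself on either side. A denser graph has more edges, but each has a proportionally narrower window in which to do this. The two effects cancel. Higher degree tightens the bound on how far apart the minima lie, but it does not change the law of their number.

This bears on the practice of refining an extrinsic solution with a local intrinsic solver. When $\Lambda\to0$, any local minimum reached within $\Omega$ is, with high probability, the global one. Above the transition, other minima lie within $C(\log n)/\Delta$ of the optimum, so no guess of coarser accuracy can guarantee success. The same bound shows that the resulting error is small, and Theorem 3 removes it on dense graphs. Since $\Lambda$ is proportional to $f'(\pi)$, a loss that flattens near half-turns delays the transition.

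The results have limits. They are asymptotic, the constants are not explicit, and pure $l_p$ losses with $p\ne2$ are not covered. We do not count minima outside $\Omega$ or measure basins under random starts. At the size $n=40$ used in [1], formula (1) gives $\Lambda\approx4$ for 5% outliers, in line with the outlier experiments there. It gives a negligible $\Lambda$ at the Gaussian noise levels tested in [1], so the extra minima in those plots call for a different explanation.

## References

1. K. Wilson and D. Bindel. On the distribution of minima in intrinsic-metric rotation averaging. CVPR, 2020.
2. K. Wilson, D. Bindel and N. Snavely. When is rotations averaging hard? ECCV, 2016.
3. R. Hartley, J. Trumpf, Y. Dai and H. Li. Rotation averaging. IJCV, 2013.
4. A. Chatterjee and V. M. Govindu. Robust relative rotation averaging. IEEE TPAMI, 2018.
5. A. Eriksson, C. Olsson, F. Kahl and T.-J. Chin. Rotation averaging and strong duality. CVPR, 2018.
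6. D. Rosen, L. Carlone, A. Bandeira and J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. IJRR, 2019.
7. A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.
8. S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.
9. L. Wang and A. Singer. Exact and stable recovery of rotations for robust synchronization. Information and Inference, 2013.
10. T. Maunu and G. Lerman. Depth descent synchronization in SO(D). arXiv:2002.05299.
11. H. Liu, X. Li and A. M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. arXiv:2305.15136.
12. T. Hotz and S. Huckemann. Intrinsic means on the circle: uniqueness, locus and asymptotics. arXiv:1108.2141.
13. A. Lytchak and S. Huckemann. Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.
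14. R. Qiu, Y. Yao and Z. Yu. Moving cut loci and Gaussian fluctuations of intrinsic Huber means on compact Riemannian manifolds. arXiv:2611.15177.
15. F. Kong, J. Zhao, L. Zhao and S. Huang. Analysis of minima for geodesic and chordal cost for a minimal 2D pose-graph SLAM problem. arXiv:1911.05734.
16. L. Carlone and A. Censi. From angular manifolds to the integer lattice: guaranteed orientation estimation with application to pose graph optimization. IEEE Transactions on Robotics, 2014.
17. D. Mixon, T. Needham and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.
18. J. Desmet, M. De Maeyer, B. Hazes and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. Nature, 1992.
19. D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
20. Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. SIAM Journal on Optimization, 2018.
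21. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 2006.
22. M. Arie-Nachimson, S. Kovalsky, I. Kemelmacher-Shlizerman, A. Singer and R. Basri. Global motion estimation from point matches. 3DIMPVT, 2012.
23. F. Chung, L. Lu and V. Vu. Spectra of random graphs with given expected degrees. PNAS, 2003.
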